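# A Cross-Validation Proof of the Ridgeless Limit in Modern Portfolio Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hellum, Jensen, Kelly, and Malamud (2026) give limit formulas for the out-of-sample performance of ridgeless Markowitz and minimum variance portfolios, both when the ratio $c$ of assets to observations is below one and when it is large. We derive all four formulas from one leave-one-out calculation. As in their model, returns have a bounded covariance matrix and are driven by i.i.d. shocks with $4+\delta$ moments. The proof uses the Sherman–Morrison formula and a classical moment inequality, and it needs no limit theorem for random matrices. One of the four formulas is false as printed because a factor is missing. We prove the corrected formula and state the normalizations that the original leaves implicit.

## 1 Introduction

An investor who follows Markowitz (1952) holds $\Sigma^{-1}\mu$ to maximize the Sharpe ratio, or a multiple of $\Sigma^{-1}\iota$ to minimize variance. In practice the moments of $n$ assets must be estimated from $T$ observations. The main theorem of Hellum, Jensen, Kelly, and Malamud (2026), HJKM henceforth, measures the cost of doing so when $n/T\to c$ and the ridge penalty vanishes. Performance collapses as $c$ rises to one and recovers when $c$ is large.

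Their proof imports the Sharpe ratio formula of Didisheim et al. (2024), the spectral limit of Bai and Zhou (2008), and the anisotropic local law of Knowles and Yin (2017). It then expands the solution of a fixed-point equation in powers of $1/c$ through a series of lemmas. We show that these tools can be dispensed with.

Our argument rests on three observations. First, both portfolios solve the same normal equation, with different right-hand sides. Second, each in-sample residual is a multiple of the corresponding leave-one-out residual, and the multiple is nearly the same number $\rho$ at every date. Averaging over dates therefore converts the normal equation into scalar relations for the out-of-sample mean and variance. Third, we never have to solve for $\rho$. When $c<1$, counting degrees of freedom gives $\rho\approx1-c$. When $c$ is large, it is enough to know that the sample covariance matrix has rank at most $T$.

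The argument covers a penalty that vanishes before the sample grows, which is how HJKM define their portfolios. It also covers an arbitrary subset of the asset universe, whose standardized returns need not have independent coordinates. Section 2.1 compares our statement with theirs and explains the correction.

### 1.1 Literature Review

The formulas for $c<1$ are known in closely related models. Bai, Liu, and Wong (2009) and El Karoui (2010) study the high-dimensional Markowitz problem. Bodnar, Parolya, and Schmid (2018) treat the minimum variance portfolio, and Lu, Yang, and Zhang (2024, Theorem 1) obtain our formula (3) for uncorrelated assets. For $c>1$, Chang et al. (2026) analyze the ridgeless minimum variance portfolio in a factor model with Gaussian idiosyncratic returns. Stark and Dörnemann (2026) give general resolvent approximations with applications to ridge regression. These analyses rely on random matrix theory or Gaussian distribution theory. Our contribution is a short, self-contained derivation of the four HJKM formulas.

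The ingredients have a long history. Britten-Jones (1999) writes the Markowitz portfolio as a regression. The leave-one-out identity is that of Allen (1974), and replacing its date-specific factors by a common one is the idea of generalized cross-validation (Golub, Heath, and Wahba, 1979; Hastie et al., 2022). Rank-one deletion combined with concentration of quadratic forms is the standard first step in random matrix theory (Bai and Silverstein, 2010). Our averaging step follows the stability argument of Rogers and Wagner (1978).

Lemma 2 below takes the place of a smallest-eigenvalue theorem such as those of Bai and Yin (1993) or Chafaï and Tikhomirov (2018). It combines a comparison of leverages, in the spirit of Anatolyev and Yaskov (2017), with a small-ball bound, as in Koltchinskii and Mendelson (2015).

## 2 Theory

We write $X\approx Y$ when $X-Y\to0$ in probability as $T\to\infty$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or operator) and Frobenius norms, and $\iota$ is the vector of ones.

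**Assumption 1** *The returns of $N$ assets are $\mu_N+\Sigma_N^{1/2}\varepsilon_t$. The entries of the vectors $\varepsilon_t$ are i.i.d. with mean zero, variance one, and a finite moment of order $4+\delta$ for some $\delta>0$. The matrix $\Sigma_N$ is positive definite, with $\|\Sigma_N\|\le B$. The investor selects $n$ of these assets independently of the returns, and $n/T\to c\in(0,\infty)$. The selected returns $R_t$ have mean $\mu$ and covariance $\Sigma$, with $\operatorname{tr}(\Sigma)/n\ge h>0$.*

We condition on the selection throughout. Our $n$ is HJKM's $N_1$, and the lower bound on the trace holds for large $n$ under their assumption of a non-degenerate limiting spectrum.

Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance of $R_1,\dots,R_T$, with divisor $T$. (The divisor $T-1$ only rescales the penalty.) For $z>0$, define

$$
\hat w^{\rm eff}=(\hat\Sigma+zI)^{-1}\hat\mu,\qquad 
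\hat w^{\rm mvp}=\frac{(\hat\Sigma+zI)^{-1}\iota}{\iota'(\hat\Sigma+zI)^{-1}\iota}. \tag{1}
$$

Given the training sample, the squared Sharpe ratio of the first portfolio and the variance of the second at date $T+1$ are

$$
SR^2=\frac{(\mu'\hat w^{\rm eff})^2}{\hat w^{{\rm eff}\prime}\,\Sigma\,\hat w^{\rm eff}},\qquad 
\sigma^2=\hat w^{{\rm mvp}\prime}\,\Sigma\,\hat w^{\rm mvp},
$$

with $SR^2=0$ if $\hat\mu=0$. Put $\theta=\mu'\Sigma^{-1}\mu$ and $\theta_N=\mu_N'\Sigma_N^{-1}\mu_N$.

We call a sequence of penalties $z=z_T$ *negligible* if

$$
\operatorname{tr}\big(z(\Sigma+zI)^{-1}\big)=o(T),\qquad 
m'(\Sigma+zI)^{-1}m=(1+o(1))\,m'\Sigma^{-1}m\quad\text{for } m=\mu,\ \iota. \tag{2}
$$

This holds whenever $z\|\Sigma^{-1}\|\to0$.

**Theorem 1 (Ridgeless Limit)** *Let Assumption 1 hold, and let $z=z_T>0$ be bounded.*

*(i) If $c<1$ and $z$ is negligible, then*

$$
SR^2=\frac{(1-c)\,\theta^2}{\theta+c}+o_p(1+\theta), \tag{3}
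$$

$$
n\sigma^2\approx\frac1{1-c}\,\frac{1}{\iota'\Sigma^{-1}\iota/n}. \tag{4}
$$

*(ii) There is a $c_0$ such that, for $c\ge c_0$,*

$$
SR^2\approx\big(1+O(c^{-1})\big)\frac{\|\mu\|^4}{T^{-1}\operatorname{tr}(\Sigma^2)+\mu'\Sigma\mu}\qquad\text{if }\|\mu\|\text{ is bounded}, \tag{5}
$$

$$
n\sigma^2\approx\big(1+O(c^{-1})\big)\frac{\iota'\Sigma\iota}{n}. \tag{6}
$$

*Here $O(c^{-1})$ is a possibly random term bounded by a constant times $1/c$. That constant and $c_0$ depend only on $B$ and $h$.*

*(iii) Formulas (3)–(6) also hold for the ridgeless portfolios, where $z\to0+$ is taken before $T\to\infty$. Condition (2) is then not needed.*

The following corollary puts these results in the form used by HJKM.

**Corollary 1** *Let Assumption 1 hold, let $N/T\to\gamma\in(0,\infty)$, and let $\theta_N$ be bounded. The ridgeless portfolios satisfy the following.*

*(a) If $c<1$ and $\theta\approx(n/N)\theta_N$, then*

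$$
SR^2\approx c(1-c)\,\frac{\theta_N^2}{\gamma\theta_N+\gamma^2}. \tag{7}
$$

*The right-hand side is largest at $c=1/2$.*

*(b) If $n=N$ and $c\ge c_0$, then*

$$
SR^2\approx\frac{\|\mu\|^4}{T^{-1}\operatorname{tr}(\Sigma^2)+\mu'\Sigma\mu}+O(c^{-2}),\qquad 
N\sigma^2\approx\frac{\iota'\Sigma\iota}{N}+O(c^{-1}).
$$

*The constant in $O(c^{-2})$ also depends on the bound for $\|\mu\|$.*

*(c) For $\mu_N\ne0$, the leading term of $SR^2$ in (b) is at least $4\gamma\|\mu_N\|^4/(B\theta_N)^2$ times the maximum of (7). Hence the complex portfolio dominates for all large $\gamma$, provided $\theta_N/\|\mu_N\|^2$ stays bounded as $\gamma$ grows.*

### 2.1 Comparison with the Original Statement

Our (4) is HJKM's equation (8). Corollary 1(b) gives their (9) and (10), which they too derive for $n=N$ and bounded $\|\mu\|$. Four points need comment.

*The missing factor.* HJKM's equation (7) has right-hand side $c(1-c)\theta_N/(\gamma+\gamma^2)$, whereas the correct value is $c(1-c)\theta_N/(\gamma+\gamma^2/\theta_N)$. For nonzero means, the two agree only if $\theta_N=1$. With $\gamma=1$, $\theta_N=2$ and $c=1/2$, the limit is $1/3$ and the printed formula gives $1/4$. Their equation (31) agrees with our (3), so the slip occurs in the substitution that follows it. The location of the maximum is unaffected.

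*Proportionality.* HJKM's homogeneity assumption enters only through $\theta\approx(n/N)\theta_N$, which is their equation (12) at $z=0$. To see when it follows, write $\theta=\|\mu\|^2\int x^{-1}d\nu(x)$, where $\nu$ is the normalized spectral measure of $\Sigma$ in the direction $\mu$. In their model, $\nu$ has the same weak limit for the subset and for the universe, and $\|\mu\|^2/\|\mu_N\|^2\approx n/N$. Proportionality follows if $x^{-1}$ is uniformly integrable under these measures, as it is when eigenvalues stay away from zero.

Some such condition is necessary for a formula in terms of $\theta_N$. An unselected independent asset with variance $1/N$ and mean $N^{-1/2}$ adds one to $\theta_N$, yet it changes neither the weak limits nor the portfolio. Formula (3) requires no homogeneity.

*The order of limits.* HJKM define the portfolios by taking $z\to0+$ first, but their proof takes $T\to\infty$ first. In the latter order, part (ii) applies directly. Part (i) holds in that order whenever the errors in (2) vanish in that order (Appendix A.5). This is the continuity at $z=0$ that their proof presumes, and it is automatic when eigenvalues stay away from zero.

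*The pseudo-inverse.* When $\hat\Sigma$ is singular, $z(\hat\Sigma+zI)^{-1}$ converges to the projection on its null space. The ridgeless portfolios therefore differ in general from pseudo-inverse portfolios, as Chang et al. (2026) point out for minimum variance. Both HJKM's theorem and ours concern the limit $z\to0+$.

### 2.2 Economic Interpretation

For $c<1$, the proof shows that the estimated regression coefficients are, up to scale, the true ones plus noise. The noise is asymptotically orthogonal to every fixed direction, and its relative squared length is $c/(1-c)$. It adds risk without adding return, which explains both (3) and (4).

For large $c$, the sample covariance acts on at most $T$ of the $n$ directions, and to first order it drops out. The leading term of (5) is the limiting squared Sharpe ratio of holding $\hat\mu$ itself. The leading term of (6) is $n$ times the variance of the equally weighted portfolio.

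## 3 Conclusion

Under Assumption 1, the ridgeless limits for $c<1$ and for large $c$ follow from one cross-validation lemma and one bound on an inverse matrix. The distribution of returns enters only through independence across dates and the moment inequality (8) below. The results therefore extend to any i.i.d. return model that satisfies this inequality and the covariance conditions of Assumption 1.

# Appendix

## A Proofs

### A.1 One equation for both portfolios

Let $\xi_t=\Sigma^{-1/2}(R_t-\mu)$ and $x_t=(1,\xi_t')'\in\mathbb R^p$, where $p=n+1$. The $x_t$ are i.i.d. with $E[x_tx_t']=I$. Moreover, $\xi_t=U\varepsilon_t$ for a matrix $U$ with $UU'=I$.

We use the inequality of Whittle (1960). If $r\ge2$ and $\varepsilon$ has independent centered entries with bounded moments of order $2r$, then

$$\|b'\varepsilon\|_{L^r}\le C\|b\|,\qquad \|\varepsilon'A\varepsilon-E[\varepsilon'A\varepsilon]\|_{L^r}\le C\|A\|_F,$$

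where $C$ depends only on $r$ and the moment bound. Take $r=2+\delta/2$, and split a quadratic form in $x_t$ into its constant, linear and quadratic parts in $\varepsilon_t$. Since $\|U\|=1$, this gives, for a suitable $C$,

$$
\|x_t'Ax_t-\operatorname{tr}A\|_{L^r}\le C\|A\|_F\quad\text{for every fixed }p\times p\text{ matrix }A. \tag{8}
$$

Define

$$
S=\frac1T\sum_{t=1}^Tx_tx_t',\qquad D=\operatorname{diag}(0,z\Sigma^{-1}),\qquad G=(S+D)^{-1},\qquad \rho=\frac1{1+\operatorname{tr}(G)/T}.
$$

The inverse exists because $z>0$ and the first coordinate of $x_t$ is one. Let $G_t\ge G$ be the same inverse with the $t$-th term of $S$ deleted.

For $s\in\{0,1\}$ and $m\in\mathbb R^n$, put $a=(-s,\Sigma^{-1/2}m)$ and write $v=Ga=(v_0,\Sigma^{1/2}w)$. Thus $v$ solves the normal equation

$$
a=Sv+Dv,\qquad\text{and}\qquad \|v\|^2=v_0^2+w'\Sigma w. \tag{9}
$$

Eliminating the first coordinate gives

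$$
v_0=-s-(\hat\mu-\mu)'w,\qquad w=(\hat\Sigma+zI)^{-1}\big(m+s(\hat\mu-\mu)\big). \tag{10}
$$

The same elimination shows that the lower right block of $G$ is $\Sigma^{1/2}(\hat\Sigma+zI)^{-1}\Sigma^{1/2}$. The choice $(s,m)=(1,\mu)$ yields $w=\hat w^{\rm eff}$. The choice $s=0$ with $m$ proportional to $\iota$ yields a multiple of $\hat w^{\rm mvp}$.

### A.2 The cross-validation lemma

**Lemma 1 (Cross-validation)** *Suppose that $\rho\max_t\|G_t\|_F=O_p(\sqrt T)$. Let $v=Ga$ for a nonrandom $a\neq0$. For nonrandom vectors $b$ and symmetric matrices $M$ of bounded norm,*

$$
\operatorname{tr}(SG)/T\approx1-\rho, \tag{11}
$$

$$
b'Sv=\rho\,\big[b'v+o_p(\|v\|)\big], \tag{12}
$$

$$
v'MSv=\rho\,\Big[v'Mv-\frac{\rho\operatorname{tr}(MG)}{T}\,\|v\|^2+o_p(\|v\|^2)\Big]. \tag{13}
$$

**Proof.** Put $v_t=G_ta$ and $\rho_t=1/(1+x_t'G_tx_t/T)$. The Sherman–Morrison formula reads

$$
G_t-G=\rho_t\,G_tx_tx_t'G_t/T,\qquad Gx_t=\rho_tG_tx_t. \tag{14}
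$$

**Step 1: deleting a date changes little.** All error terms in this step are uniform in $t$. If $A_t$ does not involve $x_t$, then (8), Markov's inequality and a union bound give

$$x_t'A_tx_t=\operatorname{tr}A_t+o_p(\sqrt T)\|A_t\|_F,$$

because $T\cdot T^{-r/2}\to0$. Taking $A_t=MG_t$, $G_t^2$ and $v_tv_t'$, we obtain

$$
\frac{x_t'MG_tx_t}T=\frac{\operatorname{tr}(MG_t)}T+o_p(1/\rho),\qquad 
\|G_tx_t\|=o_p(T^{3/4}/\rho),\qquad 
|x_t'v_t|=o_p(T^{1/4})\|v_t\|.
$$

The first relation with $M=I$, together with $G_t\ge G$, shows that $\rho_t\le(1+o_p(1))\rho$. By (14),

$$
\frac{|\operatorname{tr}(M(G_t-G))|}T\le\frac{\|M\|\rho_t\|G_tx_t\|^2}{T^2}=o_p(1/\rho),\qquad
\|v_t-v\|=\frac{\rho_t\|G_tx_t\|\,|x_t'v_t|}T=o_p(\|v_t\|).
$$

So $\operatorname{tr}(MG_t)$ may be replaced by $\operatorname{tr}(MG)$ in the first relation. In particular, $\rho_t=(1+o_p(1))\rho$.

Let $g=\rho\operatorname{tr}(MG)/T$, and note that $|g|\le\|M\|$. Using (14) once more,

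$$
x_t'v=(1+o_p(1))\,\rho\,x_t'v_t,\qquad x_t'Mv=x_t'Mv_t-(g+o_p(1))\,x_t'v_t. \tag{15}
$$

Also $\operatorname{tr}(SG)/T=T^{-1}\sum_t(1-\rho_t)$, which proves (11).

**Step 2: a law of large numbers.** Let $u=v/\|v\|$ and $u_t=v_t/\|v_t\|$, so that $\max_t\|u_t-u\|\approx0$. Let $A_t$ be either $bu_t'$ or $Mu_tu_t'$, and put $Y_t=x_t'A_tx_t-\operatorname{tr}A_t$. The norms $\|A_t\|_F$ are bounded. Hence $E[Y_t^2]=O(1)$, and by bounded convergence $E\|A_\tau-A_t\|_F^2\to0$ uniformly in $\tau$ and $t$.

Fix $\tau\ne t$, and let $E_t$ denote averaging over $x_t$ alone. We have $E_tY_t=0$, and $E_tY_\tau$ does not involve $x_t$. Therefore $E[Y_\tau Y_t]=E[(Y_\tau-E_tY_\tau)Y_t]$.

Now $Y_\tau-E_tY_\tau$ is the centered quadratic form in $x_\tau$ with matrix $A_\tau-E_tA_\tau$, and this matrix does not involve $x_\tau$. By (8),

$$
E[(Y_\tau-E_tY_\tau)^2]\le C^2E\|A_\tau-E_tA_\tau\|_F^2\le C^2E\|A_\tau-A_t\|_F^2\to0.
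$$

The second inequality holds because $E_tA_\tau$ is the best mean-square approximation to $A_\tau$ that does not involve $x_t$. By Cauchy–Schwarz, $T^{-1}\sum_tY_t\to0$ in $L^2$. Thus

$$
\frac1T\sum_t(x_t'b)(x_t'u_t)\approx b'u,\qquad \frac1T\sum_t(x_t'Mu_t)(x_t'u_t)\approx u'Mu. \tag{16}
$$

**Step 3: averaging.** Substitute (15) and $v_t=(1+o_p(1))\|v\|u_t$ into

$$b'Sv=\frac1T\sum_t(x_t'b)(x_t'v),\qquad v'MSv=\frac1T\sum_t(x_t'Mv)(x_t'v).$$

The summands in (16) have bounded absolute means, so the uniform $o_p(1)$ terms can be taken outside the averages. Applying (16), for both $M$ and $I$, gives (12) and (13). □

### A.3 Asymptotics for $c<1$

We first verify the hypothesis of Lemma 1. Since $\rho\le1$, the following bound suffices.

**Lemma 2 (Size of the inverse)** *If $c<1$, then $\max_t\|G_t\|_F=O_p(\sqrt T)$ for any sequence $z>0$.*

**Proof.** Fix an integer $J$ with $1-1/J>c$, and split the dates into $J$ blocks of nearly equal length. Deleting the whole block that contains $t$ can only increase $G_t$, and the Frobenius norm is monotone on positive semidefinite matrices. So it suffices to bound each of the $J$ resulting inverses.

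Let $k-1$ be the number of dates that remain, so that $k-p$ is of order $T$. After relabeling the dates, set

$$
K=\Big(\sum_{t\le k}x_tx_t'+TD\Big)^{-1},\qquad \tilde K=\big(K^{-1}+\sqrt T\,I\big)^{-1}.
$$

Let a subscript $t$ denote deletion of date $t$. We must show that $\|K_k\|_F=O_p(T^{-1/2})$.

Put $q_t=x_t'K_tx_t$ and $\tilde q_t=x_t'\tilde K_tx_t\le q_t$. Sherman–Morrison gives $x_t'Kx_t=1-1/(1+q_t)$, and likewise for $\tilde K$. Summing over $t$,

$$
\sum_{t\le k}\frac1{1+q_t}=k-p+T\operatorname{tr}(DK),\qquad
\sum_{t\le k}\frac1{1+\tilde q_t}=k-p+T\operatorname{tr}(D\tilde K)+\sqrt T\operatorname{tr}\tilde K. \tag{17}
$$

**Step 1: the trace of $\tilde K$.** We have $\operatorname{tr}\tilde K\le\operatorname{tr}\tilde K_t\le\tilde q_t+|\tilde q_t-\operatorname{tr}\tilde K_t|$. Divide by $1+\tilde q_t$ and sum over $t$. By (17),

$$(k-p)\operatorname{tr}\tilde K\le\sum_{t\le k}\big(1+|\tilde q_t-\operatorname{tr}\tilde K_t|\big).$$

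Since $\|\tilde K_t\|_F\le\sqrt{p/T}$, inequality (8) gives $E\operatorname{tr}\tilde K=O(1)$. The same argument with $k-1$ dates gives $E\tilde q_k=E\operatorname{tr}\tilde K_k=O(1)$.

**Step 2: comparing leverages.** Subtract the two identities in (17) and use $\tilde K\le K$:

$$
\sum_{t\le k}\Big(\frac1{1+\tilde q_t}-\frac1{1+q_t}\Big)\le\sqrt T\operatorname{tr}\tilde K.
$$

The summands are nonnegative and identically distributed, so each has mean $O(T^{-1/2})$. Because $\tilde q_k=O_p(1)$, it follows that

$$x_k'\Delta x_k=q_k-\tilde q_k=O_p(T^{-1/2}),\qquad\text{where }\Delta=K_k-\tilde K_k\ge0.$$

**Step 3: from the quadratic form to the matrix.** The matrix $\Delta$ is independent of $x_k$. Given $\Delta$, the variable $x_k'\Delta x_k$ has mean $\operatorname{tr}\Delta$ and, by (8), second moment at most $(1+C^2)(\operatorname{tr}\Delta)^2$. By the Paley–Zygmund inequality, it is at least $\frac12\operatorname{tr}\Delta$ with conditional probability at least $1/(4+4C^2)$. Hence $\operatorname{tr}\Delta=O_p(T^{-1/2})$.

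Finally, $K_k$ and $\tilde K_k$ commute, so $\Delta=\sqrt T\,K_k\tilde K_k\ge\sqrt T\,\tilde K_k^2$. Therefore

$$
\|K_k\|_F\le\|\tilde K_k\|_F+\operatorname{tr}\Delta\le\big(T^{-1/2}\operatorname{tr}\Delta\big)^{1/2}+\operatorname{tr}\Delta=O_p(T^{-1/2}).\qquad\square
$$

**Proof of Theorem 1(i).** For either portfolio, rescale $a$ to unit length. Let

$$F=D\big((1-c)I+D\big)^{-1},\qquad M=I-F,\qquad\text{so that}\qquad MD=(1-c)F.$$

We have $0\le F\le I$ and $F\le(1-c)^{-1}\operatorname{diag}(0,z(\Sigma+zI)^{-1})$. Condition (2) therefore gives

$$\|F\|_F^2\le\operatorname{tr}F=o(T),\qquad \|Fa\|^2\le a'Fa=o(1).$$

By Lemma 2, $\operatorname{tr}(FG)\le\|F\|_F\|G\|_F=o_p(T)$. Since $D^{1/2}GD^{1/2}\le I$,

$$
\operatorname{tr}(DG)=(1-c)\operatorname{tr}(FG)+\operatorname{tr}(FD^{1/2}GD^{1/2})=o_p(T).
$$

As $\operatorname{tr}(SG)=p-\operatorname{tr}(DG)$, relation (11) yields $\rho\approx1-c$. Consequently $\rho\operatorname{tr}(MG)/T\approx\rho\operatorname{tr}(G)/T=1-\rho\approx c$.

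Multiplying (9) by $M$ gives $a-Fa=MSv+(1-c)Fv$. Take inner products with a bounded nonrandom $b$ and with $v$. Apply (12) to the vector $Mb$, apply (13), and use $M+F=I$:

$$
b'a+o(1)=(1-c)\,b'v+o_p(\|v\|),\qquad a'v+o(\|v\|)=\big((1-c)^2+o_p(1)\big)\|v\|^2.
$$

The second relation forces $\|v\|=O_p(1)$. The first, with $b=a$, then gives $a'v\approx1/(1-c)$. Hence

$$
(1-c)\,b'v\approx b'a,\qquad (1-c)^2\|v\|^2\approx\frac1{1-c}. \tag{18}
$$

Let $e_0$ be the first coordinate vector. For the minimum variance portfolio, take $b=e_0$ and $b=a$ in (18). Then $v_0\approx0$, and

$$
\sigma^2\,\iota'\Sigma^{-1}\iota=\frac{\|v\|^2-v_0^2}{(a'v)^2}\approx\frac1{1-c}.
$$

This proves (4), because $n/\iota'\Sigma^{-1}\iota\le B$.

For the Markowitz portfolio, the original $a$ has $\|a\|^2=1+\theta$. Undo the rescaling, and take $b=e_0$ and $b=(0,\Sigma^{-1/2}\mu)/\sqrt{1+\theta}$ in (18). Up to errors $o_p(1+\theta)$,

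$$
(1-c)^2v_0^2=1,\qquad (1-c)\,\mu'w=\theta,\qquad (1-c)^2\,w'\Sigma w=\frac{1+\theta}{1-c}-1=\frac{\theta+c}{1-c}.
$$

Since $\theta+c\ge c(1+\theta)$, formula (3) follows. □

### A.4 Asymptotics for large $c$

**Proof of Theorem 1(ii).** Throughout, $c$ is fixed and large, and $o_p$ and $O_p$ refer to $T\to\infty$. Take $(s,m)=(1,\mu)$ or $(0,\iota/\sqrt n)$, and define

$$
P=z(\hat\Sigma+zI)^{-1},\qquad W=zw,\qquad V=W'\Sigma W,\qquad \kappa=\frac z\rho,\qquad \psi=\frac{\operatorname{tr}(\Sigma^2P)}T.
$$

**Step 1: elementary bounds.** We have $0\le P\le I$, and $I-P$ has rank at most $T$. Using the lower right block of $G$,

$$
\kappa\ge\frac{\operatorname{tr}(\Sigma P)}T\ge\frac{\operatorname{tr}\Sigma}T-B,\qquad 0\le\frac{\operatorname{tr}(\Sigma^2)}T-\psi\le B^2.
$$

Also $h^2\le\operatorname{tr}(\Sigma^2)/n\le B^2$. So for large $c_0$ and $T$,

$$
\kappa\ge ch/2\ge2B,\qquad \psi=\big(1+O(c^{-1})\big)\operatorname{tr}(\Sigma^2)/T,\qquad \psi/\kappa^2=O(c^{-1}). \tag{19}
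$$

Let $\bar\xi_t$ be the average of $\xi_\tau$ over $\tau\neq t$. Then

$$\max_t\|\bar\xi_t\|\le\frac{\|\sum_\tau\xi_\tau\|+(\sum_\tau\|\xi_\tau\|^2)^{1/2}}{T-1}=O_p(1),$$

since both terms in the numerator have second moment $nT$. For any $y=(y_0,y_1)\in\mathbb R\times\mathbb R^n$, Jensen's inequality gives

$$
y'G_t^{-1}y\ge\tfrac12(y_0+\bar\xi_t'y_1)^2+\frac zB\|y_1\|^2.
$$

As $z$ is bounded, this implies $\max_t\|zG_t\|=O_p(1)$. Hence $\kappa=O_p(1)$ and $\rho\max_t\|G_t\|_F\le\sqrt p\,\max_t\|zG_t\|/\kappa=O_p(\sqrt T)$, so Lemma 1 applies.

Finally, $E\|\hat\mu-\mu\|^2=\operatorname{tr}(\Sigma)/T$. By (10), $\|W\|$ and $\|zv\|$ are $O_p(1)$. So are $\rho\|v\|=\|zv\|/\kappa$ and $z\rho\|v\|^2=\|zv\|^2/\kappa$. The error terms that arise below from (12) and (13) are therefore $o_p(1)$.

**Step 2: the mean.** Take the inner product of (9) with $b=e_0$ and with $b=(0,\Sigma^{1/2}f)$, where $f$ is bounded and nonrandom. By (12),

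$$
zv_0\approx-s\kappa,\qquad f'W\approx f'm-f'\Sigma W/\kappa. \tag{20}
$$

Apply the second relation to $f,\Sigma f,\dots,\Sigma^{j-1}f$ in turn:

$$f'W\approx\sum_{i<j}f'(-\Sigma/\kappa)^im+f'(-\Sigma/\kappa)^jW.$$

The last term is at most $2^{-j}\|f\|\|W\|$ in absolute value, and $j$ is arbitrary. Thus $f'W\approx f'(I+\Sigma/\kappa)^{-1}m$. The choices $f=m$ and $f=\Sigma m$ give

$$
m'W\approx\big(1+O(c^{-1})\big)\|m\|^2,\qquad m'\Sigma W\approx\big(1+O(c^{-1})\big)\,m'\Sigma m. \tag{21}
$$

**Step 3: the variance.** Let $M=\operatorname{diag}(0,\Sigma)$, so that $\operatorname{tr}(MG)/T=\psi/z$. Multiply (9) on the left by $zv'M$ and apply (13):

$$
m'\Sigma W\approx\frac{W'\Sigma^2W}\kappa-\frac\psi{\kappa^2}\|zv\|^2+V.
$$

By (20), $\|zv\|^2\approx s\kappa^2+V$. Also $0\le W'\Sigma^2W\le BV$. With (19), the last display becomes

$$\big(1+O(c^{-1})\big)V\approx m'\Sigma W+s\psi.$$

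Using (19) and (21), and enlarging $c_0$ if necessary,

$$
V\approx\big(1+O(c^{-1})\big)\Big(m'\Sigma m+s\,\frac{\operatorname{tr}(\Sigma^2)}T\Big). \tag{22}
$$

For the Markowitz portfolio, $SR^2=(m'W)^2/V$. For the minimum variance portfolio, $n\sigma^2=V/(m'W)^2$. In each case the denominator is bounded away from zero with probability tending to one. Formulas (5) and (6) now follow from (21) and (22). □

### A.5 The ridgeless limit

**Proof of Theorem 1(iii).** For a fixed sample, the direction of $\hat w^{\rm eff}$ (when $\hat\mu\neq0$) and the weights $\hat w^{\rm mvp}$ converge as $z\to0+$, as one sees by diagonalizing $\hat\Sigma$. So $SR^2$ and $n\sigma^2$ converge as well.

For each $T$, choose $z_T>0$ so small that $z_T\|\Sigma^{-1}\|\le1/T$ and that, with probability at least $1-1/T$, both quantities are within $1/T$ of their limits. This sequence is bounded and negligible, so parts (i) and (ii) apply to it. □

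For the opposite order of limits, let $c<1$. Suppose that $T^{-1}\operatorname{tr}(z(\Sigma+zI)^{-1})$ and the relative errors in (2) vanish when $T\to\infty$ first and $z\to0+$ second. If (3) or (4) failed in that order, there would be $z_j\to0$ and $T_j\to\infty$ along which it fails while (2) holds. This contradicts part (i).

**Proof of Corollary 1.** For (a), substitute $\theta\approx c\,\theta_N/\gamma$ into (3).

For (b), note that $\|\mu\|^2\le B\theta_N$ is bounded. The leading term of (5) is then $O(c^{-1})$, and that of (6) is at most $B$.

For (c), the maximum of (7) is $\theta_N^2/\big(4\gamma(\gamma+\theta_N)\big)$. With $n=N$, we also have $T^{-1}\operatorname{tr}(\Sigma^2)+\mu'\Sigma\mu\le B^2(N/T+\theta_N)$. Dividing gives the stated bound as $N/T\to\gamma$, and the factor $1+O(c^{-1})$ in (5) does not affect the comparison for large $\gamma$. □
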